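# Breakthrough Bandits with a General Success Function: A One-Period Test for Unique, Monotone and Persistent Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent divides a unit resource between a safe and a risky arm in discrete time. For an exponential success function, Hu and Zou (2025) show that the optimal plan is unique, follows an increasing backward transformation, and continues until a breakthrough. We allow any continuous success function that vanishes at zero, stays below one, and makes exploration worthwhile at some belief. Holding the discounted prize fixed, we prove an equivalence. At every discount factor, optimal plans are unique, persistent and order-preserving in beliefs if and only if a myopic agent's posterior is nondecreasing in the prior and stays above the exploration cutoff. This test admits increasing hazard rates. When it is met, the first-order conditions identify the optimum, and backward recursion has a geometric error bound. For concave success functions that are smooth and strictly curved at zero, we also find a sharp curvature threshold. Below it, every optimal plan under uncertainty ends in finite time. At or above it, we give the exact decay rate of every unending optimal plan.

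**Keywords:** Breakthrough bandit, Resource allocation, Discrete time, Persistence, Monotone policy.

**JEL Classification:** C61, D83, O32.

## 1 Introduction

A research team that keeps failing must decide whether to scale its project down or close it. Hu and Zou (2025) study this decision when a fraction $a$ of the team's time, spent on a good project, produces a breakthrough with probability $F(a)=1-e^{-\theta a}$. Their main theorem shows that the optimal plan is unique and is generated by a continuous, increasing backward transformation. After a possible phase of full effort, allocations are interior forever. They regard the exponential form as a convenience.

This paper determines which success functions support these conclusions. The answer depends only on the one-period problem. Let $\beta(b)$ be the posterior, after a failure, of a myopic agent with prior $b$. Let $\pi_{\min}$ be the belief above which she explores. We call $F$ *regular* if $\beta$ is nondecreasing and $\beta(b)>\pi_{\min}$ whenever $b>\pi_{\min}$. We take $F$ continuous, with $F(0)=0$, $F<1$ and $\pi_{\min}<1$, and obtain three results.

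First, regularity is sufficient at every discount factor (Theorem 1). The optimal plan is unique, tapers off without ending, and is the only infinite path of an explicit transformation. An $N$-step backward recursion finds its initial state within $\delta^N$, where $\delta$ is the discount factor. No differentiability or hazard-rate assumption is needed.

Second, regularity is necessary (Theorem 2). If it fails and the discounted prize is held fixed, then at every sufficiently small discount factor either persistence or the ordering of beliefs breaks down.

Third, suppose $F$ is concave and twice continuously differentiable near zero, with $F''(0)<0$. Then the eventual behavior of optimal plans, at every discount factor, is governed by the sign of
$$-\frac{F''(0)}{F'(0)^2}-(1-\pi_{\min}).$$
If it is negative, every optimal plan from a prior below one ends in finite time. Otherwise every unending optimal plan from such a prior decays at an explicit rate (Theorem 3).

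As an illustration, take $F(a)=1-(1-\theta a/k)^k$ with $k>\max\{1,\theta\}$. These functions have strictly increasing hazard rates and approach the exponential as $k\to\infty$. For priors in $(\pi_{\min},1)$, exploration never ends if $k\ge1/\pi_{\min}$, and it always ends if $k<1/\pi_{\min}$.

Section 2 discusses earlier work. Section 3 sets out the model and the characterization. Section 4 makes the test explicit, and Section 5 studies termination and decay. Section 6 concludes. Longer proofs are in the Appendix.

## 2 Related Literature

The model is the cooperative model of Hu and Zou (2025). We take two ideas from them. One is to treat a belief and a control jointly as the state of a backward transformation. The other is their Lemma 1, which expresses the marginal return to effort without future posteriors. Our shadow belief is a rescaling of that return.

As we recall it, a later version of their paper (Hu and Zou, n.d.) extends uniqueness, the transformation and persistence to success functions with a nonincreasing hazard rate. We have not been able to check its text. We treat that case as known and claim no novelty for those conclusions within it. Our contribution is the exact condition, which is strictly weaker, along with the error bound, the termination threshold and the decay rate. Among smooth, increasing functions with $F''<0$, Proposition 1 shows that a nonincreasing hazard rate is precisely what regularity at *every* prize requires.

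When success is linear in effort, as in Bergemann and Hege (2005) or in the continuous-time model of Keller et al. (2005), efficient exploration stops at a cutoff belief. Benkert and Letina (2025) obtain unending search in a different model, with a continuum of projects of rising cost. Like Hu and Zou, they argue that no period can be the last, because failure in that period would make further search profitable. Our persistence argument is of the same kind. Aghion et al. (1991) study long-run learning in more general environments.

Comparing solutions of a second-order optimality recursion is a classical method. It appears in inspection scheduling (Barlow et al., 1963) and in nonconcave growth theory (Dechert and Nishimura, 1983). The step specific to this paper is Lemma 4, which derives the comparison from the myopic posterior alone.

## 3 The Basic Model

In each period $t\ge1$, an agent gives a fraction $\alpha_t\in[0,1]$ of her time to a risky arm. The agent may represent a cooperating team. The safe arm pays $\ell>0$ per unit of time, the discount factor is $\delta\in(0,1)$, and $L=\ell/(1-\delta)$.

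The risky arm is good with prior probability $\pi_0$. A bad arm never produces a breakthrough. A good arm produces one with probability $F(\alpha_t)$, and the agent then receives the present value $\gamma L$, $\gamma>1$, from the next period on. After a failure,
$$\pi_t=\frac{\pi_{t-1}(1-F(\alpha_t))}{1-\pi_{t-1}F(\alpha_t)}.\tag{1}$$
A *plan* $\alpha=(\alpha_t)_{t\ge1}$ lists the allocations to be used until a breakthrough. It *terminates* if only finitely many are positive.

Define the *discounted prize*
$$D=\frac{\delta(\gamma-1)}{1-\delta}.$$
We use $(D,\delta)$ as parameters. Varying $\delta$ at fixed $D$ thus means setting $\gamma=1+D(1-\delta)/\delta$.

**Assumption 1.** *$F:[0,1]\to[0,1)$ is continuous, $F(0)=0$, and $DF(a)>a$ for some $a$.*

This assumption is maintained throughout. The agent's expected payoff is $L+\ell D\,U(\alpha,\pi_0)$, where
$$U(\alpha,\pi_0)=\pi_0y_1-(1-\pi_0)c_1\tag{2}$$
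and $(y_t)$, $(c_t)$ are the bounded solutions of
$$y_t=F(\alpha_t)-\frac{\alpha_t}{D}+\delta(1-F(\alpha_t))\,y_{t+1},\qquad c_t=\frac{\alpha_t}{D}+\delta c_{t+1}.\tag{3}$$
Here $y_t\le1$ is the normalized gain from a good arm and $c_t\ge0$ is the normalized loss from a bad one.

The function $U$ is continuous in the product topology, so optimal plans exist. Write $V(\pi_0)\ge0$ for the maximum. Every period is reached with positive probability, so every tail of an optimal plan is optimal at the corresponding posterior.

### 3.1 Basic properties of the optimal plan

A myopic agent with belief $b\in[0,1]$ solves
$$B(b)=\max_{a\in[0,1]}\{bF(a)-a/D\}.$$
Let $A(b)$ be the smallest maximizer, and put $f(b)=F(A(b))$. If $a$ and $\tilde a$ are maximizers at $b<\tilde b$, their optimality gives
$$b\,[F(\tilde a)-F(a)]\le\frac{\tilde a-a}{D}\le\tilde b\,[F(\tilde a)-F(a)].\tag{4}$$
Hence $A$ and $f$ are nondecreasing. They are left-continuous, because limits of maximizers are maximizers. By (4), the maximizer is unique at each $b<1$ where $f$ is continuous. Every maximizer is at most $Db$.

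Let $\pi_{\min}=\max\{b:B(b)=0\}\in[0,1)$. Then $A(b)$, $f(b)$ and $B(b)$ are positive exactly when $b>\pi_{\min}$. For concave $F$, we have $\pi_{\min}=1/(DF'(0))$. The myopic posterior is
$$\beta(b)=\frac{b(1-f(b))}{1-bf(b)}.$$
All these objects depend only on $F$ and $D$.

**Definition 1.** *$F$ is **regular at $D$** if $\beta$ is nondecreasing on $[0,1]$ and $\beta(b)>\pi_{\min}$ for all $b>\pi_{\min}$.*

The first lemma does not require regularity. It says that an optimizing agent acts like a myopic agent who holds a lower *shadow belief*,
$$b_t=\pi_{t-1}(1-\delta y_{t+1}).\tag{5}$$

**Lemma 1.** *Let $\alpha$ be optimal at $\pi_0\in(0,1]$.*

*(i) For all $t$, $0\le y_t\le1$ and $0<b_t\le\pi_{t-1}$, and $\alpha_t$ is a myopic maximizer at $b_t$. If $\pi_{t-1}>\pi_{\min}$, then $\alpha_t>0$.*

*(ii) Let $\pi_0<1$. If $\pi_t\le\pi_{\min}$ for some $t$, the plan terminates. Otherwise $F(\alpha_t)\to0$, and both $\pi_t$ and $b_t$ tend to $\pi_{\min}$.*

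**Proof.** (i) By (2), $\pi_{t-1}y_t\ge V(\pi_{t-1})\ge0$, which gives the bounds. With later allocations fixed, the gain from period $t$ onward is $b_tF(\alpha_t)-\alpha_t/D$ plus a term free of $\alpha_t$. If $\pi_{t-1}>\pi_{\min}$, then $V(\pi_{t-1})\ge B(\pi_{t-1})>0$. This excludes $\alpha_t=0$, which would give $V(\pi_{t-1})=\delta V(\pi_{t-1})$.

(ii) A positive maximizer $a$ has $F(a)>0$. So once $\pi_t\le\pi_{\min}$, one more positive allocation takes the belief strictly below $\pi_{\min}$. There, zero is the only maximizer.

Otherwise $\pi_t\downarrow\pi_\infty\ge\pi_{\min}$. If $\pi_\infty>0$, then (1) gives $F(\alpha_t)\to0$. If $\pi_\infty=0$, the same follows from $\alpha_t\le Db_t$. Thus $y_t\to0$ by (3). Since $B(\pi_t)\le V(\pi_t)\le y_{t+1}$, we get $\pi_\infty=\pi_{\min}$. Then (5) gives $b_t\to\pi_{\min}$. ∎

**Lemma 2.** *Suppose $\beta$ is nondecreasing. Then $f$ and $A$ are continuous on $[0,1]$ and locally Lipschitz on $(0,1)$, and the myopic maximizer is unique for $b<1$. Almost everywhere,*
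$$b(1-b)f'(b)\le1-f(b),\qquad A'(b)=Db\,f'(b).\tag{6}$$

**Proof.** The odds of $\beta(b)$ are $\frac{b}{1-b}(1-f(b))$. So the increments of the nondecreasing function $-\ln(1-f)$ are bounded by those of $\ln\frac b{1-b}$. This gives the Lipschitz property of $f$ and the inequality in (6). The claims about $A$ and uniqueness follow from (4). Continuity at $0$ follows from $A(b)\le Db$, and at $1$ from left-continuity. ∎

For $b\in[0,1]$ and $\pi>0$, define
$$\Lambda(b,\pi)=(1-bf(b))\Big(1-\frac{\beta(b)}{\pi}\Big),\tag{7}$$
$$\Theta(b,\pi)=\Lambda(b,\pi)+B(b)=1-\frac{A(b)}{D}-(1-f(b))\frac b\pi.\tag{8}$$
If $\alpha_t=A(b_t)$, Bayes' rule is equivalent to $\pi_{t-1}=\pi_t/[1-(1-\pi_t)f(b_t)]$. Substitution yields
$$\Lambda(b_t,\pi_t)=1-\frac{b_t}{\pi_{t-1}}.\tag{9}$$

Consider an optimal plan with $\alpha_t=A(b_t)$ for all $t$. By (5), the right side of (9) equals $\delta y_{t+1}$. By (3) and (5), $y_{t+1}=\Theta(b_{t+1},\pi_t)$. We obtain the Euler equation
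$$\Lambda(b_t,\pi_t)=\delta\,\Theta(b_{t+1},\pi_t).\tag{10}$$
It covers corner allocations and kinks of $F$ without separate cases.

### 3.2 Optimal solution

The state in period $t$ is $s_t=(b_t,\pi_{t-1})$. We use the state space
$$\Omega=\{(b,\pi):\pi_{\min}<b\le\pi<1\},$$
ordered coordinatewise.

**Lemma 3.** *Let $F$ be regular at $D$, and let $(b^+,\pi)\in\Omega$.*

*(i) $\Theta(\cdot,\pi)$ is positive and strictly decreasing on $[\pi_{\min},\pi]$.*

*(ii) On $[\pi_{\min},1]$, the function $\Lambda(\cdot,\pi)-\delta\Theta(b^+,\pi)$ has exactly one zero, $\phi=\phi(b^+,\pi)$. It is positive to the left of $\phi$ and negative to the right. Moreover $\pi_{\min}<\phi<1$ and $\beta(\phi)<\pi$.*

*(iii) With $\xi(b^+,\pi)=\pi/[1-(1-\pi)f(\phi)]$, the map $\mathcal T=(\phi,\xi)$ is a continuous injection of $\Omega$ into itself.*

**Proof.** See Appendix. ∎

A *path* is a finite or infinite sequence $s_1,s_2,\dots$ in $\Omega$ with $s_t=\mathcal T(s_{t+1})$. Its *prior* is the second coordinate of $s_1$. Put
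$$\Omega_+=\{(b^+,\pi)\in\Omega:\phi(b^+,\pi)\ge b^+\}.$$
The next lemma is the main step of the analysis.

**Lemma 4.** *Let $F$ be regular at $D$. Let $s\le\tilde s$ be distinct states in $\Omega$, at least one of which lies in $\Omega_+$. Then $\phi(s)<\phi(\tilde s)$ and $\mathcal T(s)\le\mathcal T(\tilde s)$.*

**Proof.** Write $s=(b^+,\pi)$, $\tilde s=(\tilde b^+,\tilde\pi)$ and $b=\phi(s)$. If $s\notin\Omega_+$, then $b<b^+\le\tilde b^+\le\phi(\tilde s)$.

Suppose instead that $b\ge b^+$. The function
$$g(x)=\Lambda(b,x)-\delta\Theta(b^+,x),\qquad x>0,$$
is affine in $1/x$ and vanishes at $x=\pi$. Evaluate it at $x=\beta(b)\in(0,\pi)$. There $\Lambda(b,x)=0$. Also $\Lambda(b^+,x)\ge0$, because $\beta(b^+)\le\beta(b)$. Hence
$$g(\beta(b))\le-\delta B(b^+)<0=g(\pi),$$
so $g$ is strictly increasing. Together with Lemma 3(i), this gives
$$\Lambda(b,\tilde\pi)\ge\delta\Theta(b^+,\tilde\pi)\ge\delta\Theta(\tilde b^+,\tilde\pi).$$
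At least one inequality is strict, since $s\ne\tilde s$. Lemma 3(ii) now gives $b<\phi(\tilde s)$.

In both cases $\xi(s)\le\xi(\tilde s)$, because $\pi/[1-(1-\pi)f]$ increases in $\pi$ and in $f$. ∎

Thus $\mathcal T$ is increasing on $\Omega_+$. Since $\Omega_+=\{s:\mathcal T(s)\ge s\}$, it also maps $\Omega_+$ into itself.

**Theorem 1.** *Let $F$ be regular at $D$, and let $\delta\in(0,1)$.*

*(i) Every prior in $[0,1]$ has exactly one optimal plan. It is given by $\alpha_t=\varphi(\pi_{t-1})$, where $\varphi$ is continuous, nondecreasing, and zero exactly on $[0,\pi_{\min}]$.*

*For $\pi_0\in(\pi_{\min},1)$, the following also hold.*

*(ii) The optimal states $(b_t,\pi_{t-1})$ form the only infinite path with prior $\pi_0$. This path lies in $\Omega_+$, and $\alpha_t=A(b_t)$.*

*(iii) Both $b_t$ and $\pi_t$ decrease strictly to $\pi_{\min}$, and $\alpha_t$ decreases weakly to $0$. There is a period $\tau\ge0$ such that $\alpha_t=1$ for $t\le\tau$ and $0<\alpha_t<1$ for all $t>\tau$. If $\varphi(1)<1$, then $\tau=0$.*

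*(iv) The shadow belief $b_1$ and the posterior $\pi_1$ are strictly increasing in $\pi_0$.*

*(v) For each $N\ge1$ there is an $x\in(\pi_{\min},\pi_0]$ such that the second coordinate of $\mathcal T^N(x,x)$ is $\pi_0$. On every path of $N+1$ states with prior $\pi_0$, the initial shadow belief is within $\delta^N$ of the optimal $b_1$.*

**Proof.** See Appendix. ∎

Part (ii) says that the Euler equation and the constraint $s_t\in\Omega$ are sufficient for global optimality. Neither concavity of $U$ nor a separate transversality condition is assumed. Since $\mathcal T$ is injective, it also determines a forward law of motion. Part (v) gives an algorithm with a guaranteed error.

The exponential function is regular, by Proposition 1 below. When its allocations are interior, $b(1-f(b))=\pi_{\min}=1/(D\theta)$, and (10) becomes
$$e^{\theta\alpha_t}=1+\delta\theta(\gamma-1+\alpha_{t+1})-\frac{1-\delta}{\pi_t}.$$
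This is the recursion in Theorem 1 of Hu and Zou (2025). The condition $\varphi(1)<1$ is their Scenario I.

The hypothesis of Theorem 1 cannot be weakened, even if one asks for much less than its conclusions.

**Theorem 2.** *Fix $F$ and $D$. The following are equivalent.*

*(a) $F$ is regular at $D$.*

*(b) For every $\delta\in(0,1)$ and every prior in $(\pi_{\min},1)$, the optimal plan is unique and does not terminate, and $\pi_1$ is strictly increasing in $\pi_0$.*

*(c) There is a sequence $\delta_k\to0$ with the following property. For each $k$, one can select a nonterminating optimal plan at every prior in $(\pi_{\min},1)$ so that $\pi_1$ is nondecreasing in $\pi_0$.*

**Proof.** See Appendix. ∎

The theorem concerns all discount factors together. It does not claim that regularity is necessary at a single given $\delta$.

## 4 Regular Success Functions

Where $F$ is twice differentiable and $F'>0$, define the curvature index
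$$\eta(a)=-\frac{F''(a)(1-F(a))}{F'(a)^2}.$$
The exponential function has $\eta\equiv1$. The hazard rate $F'/(1-F)$ is nonincreasing exactly when $\eta\ge1$. Below, "every $D$" means every $D$ allowed by Assumption 1.

**Proposition 1.** *(i) If $F$ is nondecreasing and $1-F$ is log-convex, then $F$ is regular at every $D$.*

*(ii) Let $F$ be $C^2$ with $F'>0>F''$ on $[0,1]$. Then $F$ is regular at $D$ if and only if*
$$\eta(a)\ge1-\frac1{DF'(a)}\quad\text{for all }a\in[0,1],\tag{11}$$
*with strict inequality at some arbitrarily small $a>0$. In particular, such an $F$ is regular at every $D$ if and only if its hazard rate is nonincreasing.*

**Proof.** (i) The function $Q=-\ln(1-F)$ is concave and nondecreasing. Take $0<b<\tilde b$ with $A(b)<A(\tilde b)$. The one-sided first-order conditions give
$$Db(1-f(b))\,Q'_+(A(b))\le1\le D\tilde b(1-f(\tilde b))\,Q'_-(A(\tilde b)).$$
Also $0<Q'_-(A(\tilde b))\le Q'_+(A(b))$. So $b(1-f(b))\le\tilde b(1-f(\tilde b))$, an inequality that is immediate if $A(b)=A(\tilde b)$. The odds of $\beta$ are therefore strictly increasing.

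(ii) Where $a=A(b)$ is interior, $b=1/(DF'(a))$. Differentiating gives
$$f'(b)=\frac{1-f(b)}{b\,\eta(a)},\qquad \frac{d}{db}\ln\frac{\beta}{1-\beta}=\frac1b\Big(\frac1{1-b}-\frac1{\eta(a)}\Big).\tag{12}$$
The last expression has the sign of $\eta(a)-(1-b)$. Where $A$ is constant, $\beta$ is strictly increasing. Where $DF'(a)\le1$, (11) holds automatically. So $\beta$ is nondecreasing exactly when (11) holds. The strictness requirement says that $\beta$ is not constant just to the right of $\pi_{\min}$. The final claim follows by letting $D\to\infty$. ∎

Without regularity, uniqueness and tapering can both fail, even for a concave $F$.

**Example 1.** Let $D=10$, and let $F$ interpolate linearly between $F(0)=0$, $F(0.8)=0.5$ and $F(1)=0.58$. The odds of $\pi_{\min}$ are $4/21$. Take prior odds $0.7$.

In each $\alpha_t$ separately, $U$ is affine on $[0,0.8]$ and on $[0.8,1]$. So some optimal plan uses only the levels $0$, $0.8$ and $1$. If it is the only optimal plan of this kind, it is the only optimal plan.

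After one positive level the odds are $0.35$ or $0.294$, both above $4/21$. After two they are at most $0.175$, which is below $4/21$. By Lemma 1, exactly the first two allocations are positive. The four candidates give the following values.

| $(\alpha_1,\alpha_2)$ | $DU/(1-\pi_0)$ |
|---|---|
| $(0.8,\,0.8)$ | $2.14+0.67\,\delta$ |
| $(0.8,\,1)$ | $2.14+0.68\,\delta$ |
| $(1,\,0.8)$ | $2.36+0.4348\,\delta$ |
| $(1,\,1)$ | $2.36+0.4112\,\delta$ |

At $\delta=550/613$, both $(0.8,1,0,\dots)$ and $(1,0.8,0,\dots)$ are optimal. For larger $\delta$, the unique optimal plan *raises* effort after the first failure and quits after the second.

## 5 Termination and the Rate of Decay

The next result holds at every discount factor and does not assume regularity.

**Theorem 3.** *Let $F$ be concave, and $C^2$ near $0$ with $F''(0)<0$. Let $\delta\in(0,1)$ and $\pi_0\in(\pi_{\min},1)$, and put*
$$\kappa=\frac{\eta(0)}{1-\pi_{\min}}-1.$$

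*(i) If $\kappa<0$, every optimal plan terminates.*

*(ii) If $\kappa\ge0$, every nonterminating optimal plan satisfies*
$$\lim_{t\to\infty}\frac{\pi_t-\pi_{\min}}{\pi_{t-1}-\pi_{\min}}=\lim_{t\to\infty}\frac{\alpha_{t+1}}{\alpha_t}=r,$$
*where $r$ is the unique root in $[0,1)$ of*
$$\kappa(1-r)(1-\delta r)=(1-\delta)r.\tag{13}$$

*(iii) If $\kappa>0$ and $\pi_0$ is close enough to $\pi_{\min}$, no optimal plan terminates.*

**Proof.** See Appendix. ∎

For the exponential function, $\kappa=\pi_{\min}/(1-\pi_{\min})$. Equation (13) therefore gives the exact speed at which the plan of Hu and Zou fades out. At the threshold $\kappa=0$, we have $r=0$, and decay is faster than geometric.

**Corollary 1.** *Let $F(a)=1-(1-\theta a/k)^k$ with $k>\max\{1,\theta\}$ and $D\theta>1$, so that $\pi_{\min}=1/(D\theta)$. Let $\delta\in(0,1)$. If $k\ge1/\pi_{\min}$, all conclusions of Theorem 1 hold. If $k<1/\pi_{\min}$, every optimal plan from a prior in $(\pi_{\min},1)$ terminates.*

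**Proof.** Here $\eta\equiv1-1/k$, and $F'$ decreases strictly from $\theta$. Apply Proposition 1(ii) when $k\ge D\theta$, and Theorem 3(i) otherwise. ∎

So there are success functions arbitrarily close to the exponential for which a large enough prize makes exploration end in finite time.

## 6 Conclusion

In the cooperative breakthrough bandit, a one-period calculation decides whether exploration is uniquely determined, ordered in beliefs and persistent at all discount factors. For smooth concave success functions, the exponential lies on the boundary of the class that passes the test at every prize. At a given prize, some increasing hazard rates pass it too.

Two questions are left open. One is the exact condition at a single discount factor. The other is whether a similar test applies to equilibria of the noncooperative game.

## 7 Appendix

**Proof of Lemma 3.** (i) By (6) and (8), for almost every $b\in(\pi_{\min},\pi)$,
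$$-\pi\,\partial_b\Theta(b,\pi)=1-f(b)-b(1-\pi)f'(b)\ge(1-f(b))\frac{\pi-b}{1-b}>0.$$
By Lemma 2, $\Theta(\cdot,\pi)$ is continuous, and locally Lipschitz on $(0,1)$. It is therefore strictly decreasing on $[\pi_{\min},\pi]$. It is positive there because $\Theta(\pi,\pi)=f(\pi)-A(\pi)/D\ge B(\pi)>0$.

(ii) Since $B(\pi_{\min})=0$ and $\beta(1)=1$,
$$\Lambda(\pi_{\min},\pi)=\Theta(\pi_{\min},\pi)>\delta\Theta(b^+,\pi)>0>\Lambda(1,\pi).$$
A zero therefore exists in $(\pi_{\min},1)$. On $[\pi_{\min},1]$, the first factor in (7) is positive and strictly decreasing, and the second is nonincreasing. So $\Lambda(\cdot,\pi)$ is strictly decreasing while it is positive, and it stays nonpositive afterward. This proves uniqueness and the sign pattern. Finally, $\Lambda(\phi,\pi)>0$ means $\beta(\phi)<\pi$.

(iii) Continuity follows from the strict sign pattern. We have $\xi<1$ because $f<1$. Identity (9) gives $\phi/\xi=1-\Lambda(\phi,\pi)<1$, so $\mathcal T(b^+,\pi)\in\Omega$. The pair $(\phi,\xi)$ determines $\pi$ by Bayes' rule, and then determines $b^+$ by part (i). ∎

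**Proof of Theorem 1.** Until Step 6, all priors lie in $(\pi_{\min},1)$.

*Step 1: every optimal plan gives an infinite path.* By Lemmas 1 and 2, $\alpha_t=A(b_t)$ with $b_t\le\pi_{t-1}$. Hence $F(\alpha_t)\le f(\pi_{t-1})$, and so $\pi_t\ge\beta(\pi_{t-1})$. Regularity and induction give $\pi_t>\pi_{\min}$ for all $t$. Then $\alpha_t>0$ by Lemma 1, so $b_t>\pi_{\min}$ and $s_t\in\Omega$. By (10), $s_t=\mathcal T(s_{t+1})$.

*Step 2: this path is decreasing.* Beliefs fall strictly. By Lemma 1(ii), $b_t\to\pi_{\min}$, so $b_{t+1}>b_{t+2}$ for infinitely many $t$. For any such $t$, we have $s_{t+2}\in\Omega_+$ and $s_{t+2}\le s_{t+1}$. Lemma 4 then gives $b_t>b_{t+1}$. By backward induction, $b_t$ is strictly decreasing throughout.

It follows that $s_t\in\Omega_+$ for $t\ge2$. The same holds for $s_1=\mathcal T(s_2)$, by invariance of $\Omega_+$. The allocations $A(b_t)$ are positive and decrease weakly to $A(\pi_{\min})=0$, which yields the period $\tau$.

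*Step 3: an estimate for two paths.* Let $(b_t,\pi_{t-1})$ and $(\tilde b_t,\tilde\pi_{t-1})$, $1\le t\le N+1$, be paths, one of which lies in $\Omega_+$. Suppose $\tilde\pi_0\le\pi_0$ and $\tilde b_1>b_1$. We show that
$$0<\frac{\tilde b_1}{\tilde\pi_0}-\frac{b_1}{\pi_0}\le\delta^N.\tag{14}$$

Assume $\tilde\pi_{t-1}\le\pi_{t-1}$ and $\tilde b_t>b_t$ for some $t\le N$. Bayes' rule gives $\tilde\pi_t\le\pi_t$. If $\tilde b_{t+1}\le b_{t+1}$, then $\tilde s_{t+1}\le s_{t+1}$, and Lemma 4 would give $\tilde b_t\le b_t$. So $\tilde b_{t+1}>b_{t+1}$, and both inequalities hold along the whole of the two paths.

Put $z_t=b_t/\pi_{t-1}$ and $\tilde z_t=\tilde b_t/\tilde\pi_{t-1}$. Then $d_t=\tilde z_t-z_t$ lies in $(0,1)$. Let $f,A$ denote values at $b_{t+1}$, and $\tilde f,\tilde A$ values at $\tilde b_{t+1}$. By (8), (9) and (10),
$$d_t=\delta\,[\Theta(s_{t+1})-\Theta(\tilde s_{t+1})]=\delta\Big[\frac{\tilde A-A}{D}-(\tilde f-f)\tilde z_{t+1}+(1-f)d_{t+1}\Big].$$
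By (4),
$$\frac{\tilde A-A}{D}\le\tilde b_{t+1}(\tilde f-f)\le\tilde z_{t+1}(\tilde f-f).$$
Therefore $d_t\le\delta d_{t+1}$, and iterating proves (14).

*Step 4: uniqueness and monotonicity.* Compare an optimal path with any path of $N+1$ states that has the same prior. If their initial shadow beliefs differ, apply (14) with the tilde on the larger one. This gives the error bound in (v).

Letting $N\to\infty$, all infinite paths with prior $\pi_0$ have the same initial state. They coincide, because $\mathcal T$ is injective. This proves (ii) and the uniqueness of the optimal plan.

Write $\sigma(\pi_0)$ for the optimal $b_1$. Tails of optimal plans are optimal, so $b_t=\sigma(\pi_{t-1})$. Applying (14) to two optimal paths and letting $N\to\infty$ shows that $\sigma$ is nondecreasing.

Now take optimal paths with $\pi_0<\tilde\pi_0$. If $\tilde\pi_1\le\pi_1$, then $\tilde s_2\le s_2$, and Lemma 4 gives $\tilde\pi_0\le\pi_0$, a contradiction. Thus $\pi_1<\tilde\pi_1$, so $s_2\le\tilde s_2$ are distinct states. Lemma 4 gives $b_1<\tilde b_1$. This proves (iv).

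*Step 5: finite paths reach every prior.* Let $P_N(x)$ be the second coordinate of $\mathcal T^N(x,x)$. It is continuous on $(\pi_{\min},1)$, and $P_N(x)\ge x$.

Suppose the belief $\pi$ of a state tends to $\pi_{\min}$. The inequality $\beta(\phi)<\pi$ and regularity force $\phi\to\pi_{\min}$, and hence $\xi\to\pi_{\min}$. By induction, $P_N(x)\to\pi_{\min}$ as $x\downarrow\pi_{\min}$. The intermediate value theorem completes (v).

*Step 6: the remaining priors.* If $\pi_0=0$, the zero plan is clearly the only optimum. If $0<\pi_0\le\pi_{\min}$, the same follows from Lemmas 1(i) and 2.

If $\pi_0=1$, the belief never changes, and every optimal plan has $y_t=V(1)>0$. So $b_t=1-\delta V(1)<1$, and the optimal plan is the constant $A(1-\delta V(1))$.

The optimal plan is thus unique at every prior. Its first allocation $\varphi(\pi_0)$ is continuous on $[0,1]$ by the maximum theorem. It vanishes on $[0,\pi_{\min}]$ and equals the positive, nondecreasing function $A\circ\sigma$ on $(\pi_{\min},1)$. This proves (i). The bound $\alpha_t\le\varphi(1)$ completes (iii). ∎

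**Proof of Theorem 2.** Theorem 1 shows that (a) implies (b), and (b) clearly implies (c). Assume (c).

Let $\pi_0\in(\pi_{\min},1)$ be a continuity point of $f$, so that the myopic maximizer at $\pi_0$ is unique. By Lemma 1(i), $|b_1-\pi_0|\le\delta_k$. The selected first allocations therefore converge to $A(\pi_0)$, and the selected posteriors converge to $\beta(\pi_0)$. These posteriors exceed $\pi_{\min}$, by Lemma 1(ii).

So $\beta$ is nondecreasing and at least $\pi_{\min}$ on a dense subset of $(\pi_{\min},1)$. By left-continuity, the same holds on $(\pi_{\min},1]$. Since $\beta(b)=b$ for $b\le\pi_{\min}$, the function $\beta$ is nondecreasing on $[0,1]$, and Lemma 2 applies.

Suppose $\beta(b_0)=\pi_{\min}$ for some $b_0>\pi_{\min}$. Then $\beta=\pi_{\min}$ on $[\pi_{\min},b_0]$. Take a nonterminating optimal plan with prior below one, at some $\delta=\delta_k$. For large $t$ we have $\pi_{\min}<b_t\le\pi_{t-1}\le b_0$. Dividing (10) by $1-\pi_{\min}/\pi_t$ gives
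$$1-b_tf(b_t)=\delta\,[1-b_{t+1}f(b_{t+1})]+\frac{\delta\pi_tB(b_{t+1})}{\pi_t-\pi_{\min}}.$$
Because $B(\pi_{\min})=0$,
$$0\le B(b_{t+1})\le(b_{t+1}-\pi_{\min})f(b_{t+1})\le(\pi_t-\pi_{\min})f(b_{t+1}).$$
By Lemma 1(ii), $f(b_t)\to0$. Taking limits gives $1=\delta$, a contradiction. Hence $F$ is regular. ∎

**Proof of Theorem 3.** Here $\pi_{\min}=1/(DF'(0))>0$. For $b$ near $\pi_{\min}$, the myopic maximizer is unique and (12) applies. In particular, the right derivative of $f$ at $\pi_{\min}$ is $1/(\pi_{\min}\eta(0))$.

Consider a nonterminating optimal plan. Put
$$e_t=\pi_t-\pi_{\min}>0,\qquad \Delta_t=e_{t-1}-e_t>0,\qquad r_t=e_t/e_{t-1}.$$
By Lemma 1, $e_t\to0$ and $b_t\to\pi_{\min}$, and $\alpha_t=A(b_t)\to0$ for large $t$. Bayes' rule gives
$$\Delta_t\sim\pi_{\min}(1-\pi_{\min})F(\alpha_t).\tag{15}$$
Also $b_t-\pi_{\min}\sim\pi_{\min}\eta(0)F(\alpha_t)$ and $\alpha_t/D\sim\pi_{\min}F(\alpha_t)$. Therefore
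$$b_t-\pi_{\min}\sim(1+\kappa)\Delta_t,\qquad F(\alpha_t)-\frac{\alpha_t}{D}\sim\frac{\Delta_t}{\pi_{\min}}.\tag{16}$$

The odds of $\pi_t$ have a positive limit, so $\prod_{s>t}(1-F(\alpha_s))\to1$. Expand $y_{t+1}$ using (3), apply (16), and use $\sum_{j\ge1}\Delta_{t+j}=e_t$. This gives
$$\delta\pi_{t-1}y_{t+1}=\sum_{j\ge1}\delta^j\Delta_{t+j}+o(e_t)=e_t-(1-\delta)\sum_{j\ge0}\delta^je_{t+j}+o(e_t).$$
By (5), $b_t-\pi_{\min}=e_t+\Delta_t-\delta\pi_{t-1}y_{t+1}$. Combining these relations with (16) and dividing by $e_t$, we obtain
$$(\kappa+o(1))\Big(\frac1{r_t}-1\Big)=(1-\delta)\sum_{j\ge0}\delta^j\prod_{i=1}^jr_{t+i}+o(1).\tag{17}$$
The right side lies between $1-\delta+o(1)$ and $1+o(1)$.

If $\kappa<0$, the left side of (17) is eventually negative. This contradiction proves (i). If $\kappa=0$, then (17) forces $r_t\to0$.

If $\kappa>0$, then $r_t$ eventually stays in a compact subset of $(0,1)$. Let $\underline r$ and $\bar r$ be its lower and upper limits. Passing to subsequences in (17) gives
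$$\kappa(1-\bar r)(1-\delta\underline r)\ge(1-\delta)\bar r,\qquad \kappa(1-\underline r)(1-\delta\bar r)\le(1-\delta)\underline r.$$
Subtracting yields $-\kappa(\bar r-\underline r)\ge\bar r-\underline r$. So $r_t$ converges to a root of (13).

That root is unique in $[0,1)$, since the left side of (13) is nonincreasing there and the right side is strictly increasing. By (15),
$$\frac{\alpha_{t+1}}{\alpha_t}\sim\frac{\Delta_{t+1}}{\Delta_t}=\frac{r_t(1-r_{t+1})}{1-r_t}\to r.$$
This proves (ii).

Finally, (12) shows that the right derivative of $\beta$ at $\pi_{\min}$ is $\kappa/(1+\kappa)$. If $\kappa>0$, there is an interval $(\pi_{\min},\pi_{\min}+\varepsilon)$ on which $\beta>\pi_{\min}$ and maximizers are unique. For a prior in this interval, Lemma 1(i) gives $\pi_t\ge\beta(\pi_{t-1})>\pi_{\min}$ by induction. Hence $\alpha_t>0$ for all $t$, which proves (iii). ∎

## References

Aghion, P., Bolton, P., Harris, C., and Jullien, B. (1991). Optimal learning by experimentation. *Review of Economic Studies*, 58(4):621–654.

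Barlow, R. E., Hunter, L. C., and Proschan, F. (1963). Optimum checking procedures. *Journal of the Society for Industrial and Applied Mathematics*, 11(4):1078–1095.

Benkert, J.-M. and Letina, I. (2025). Never-ending search for innovation. arXiv:2412.03227.

Bergemann, D. and Hege, U. (2005). The financing of innovation: Learning and stopping. *RAND Journal of Economics*, 36(4):719–752.

Dechert, W. D. and Nishimura, K. (1983). A complete characterization of optimal growth paths in an aggregated model with a non-concave production function. *Journal of Economic Theory*, 31(2):332–354.

Hu, A. and Zou, L. (2025). Efficient resource allocation in discrete-time breakthrough bandit models. Working paper, January 27.

Hu, A. and Zou, L. (n.d.). Optimal allocation strategies in a discrete-time bandit problem. Later version of the preceding paper, cited from memory.

Keller, G., Rady, S., and Cripps, M. (2005). Strategic experimentation with exponential bandits. *Econometrica*, 73(1):39–68.
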